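# Which Numbers Does the Intermixed Iteration Reach? Finite-Dimensional Examples and an Exact Description for Computable Data

Claude

*Autonomous unpublished manuscript*

We examine how far the convergence theorem of Sriprad and Srisawat for the intermixed algorithm can be strengthened in finite dimension. For each integer $p\ge3$ we construct one linear contraction of $\mathbb R^d$, where $d=O((p\log p)^3)$. With this coupling and a suitable smooth convex problem, the first coordinate of the iteration follows, along a subsequence, any given real sequence of finite $p$-variation. We deduce that a real number is a coordinate of the limit for some problem with computable data if and only if it is the limit of a computable sequence of finite $p$-variation for some $p<\infty$. Every such number occurs in a finite-dimensional split feasibility problem, but no single dimension and no single contraction constant produces them all. The couplings $y/7$ and $x/9$ of the original numerical example give exactly the class $p=2$. Changing one sign gives more, already in $\mathbb R^3$.

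## 1. Introduction

Throughout, $H_1$ and $H_2$ are real Hilbert spaces, $C\subseteq H_1$ is nonempty, closed and convex, $P_C$ is the metric projection, and $T:H_1\to H_2$ is bounded and linear. A mapping $B$ is $\beta$-inverse strongly monotone, with $\beta>0$, if $\langle Bx-By,x-y\rangle\ge\beta\|Bx-By\|^2$. We write $VI(C,B)$ for the set of $x\in C$ such that $\langle Bx,y-x\rangle\ge0$ for all $y\in C$.

The split monotone variational inclusion problem of Moudafi [1] asks for a point of
$$\Omega=\{x\in H_1:\ 0\in A_1x+M_1x,\ \ 0\in A_2Tx+M_2Tx\},$$
where the $M_i$ are maximal monotone and the $A_i$ are inverse strongly monotone. His method, which converges weakly, iterates
$$G=J^{M_1}_{\lambda_1}(I-\lambda_1A_1)\Big(I-\gamma T^*\big(I-J^{M_2}_{\lambda_2}(I-\lambda_2A_2)\big)T\Big),\qquad J^M_\lambda=(I+\lambda M)^{-1}.$$

In 2015, Yao et al. [2] introduced intermixed iterations, in which each of two sequences supplies the anchor of the other. Sriprad and Srisawat [3] combined the two methods and added inverse strongly monotone mappings $B_1,\dots,B_N$. Let $B$ be a convex combination of these with positive weights, and put
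$$U=P_C(I-\mu B),\qquad \mathcal F=\Omega\cap\bigcap_{i=1}^N VI(C,B_i).$$
We assume that $\mathcal F\ne\emptyset$, that $\gamma>0$ and $\gamma\|T\|^2<1$, and that $\lambda_1,\lambda_2,\mu$ are positive and less than twice the corresponding inverse strong monotonicity constants. Then $U$ and $G$ are nonexpansive and $\operatorname{Fix}U\cap\operatorname{Fix}G=\mathcal F$ [3, Lemmas 2, 3, 6, 7].

A *problem in $H_1$* consists of two such systems with the same $C$ and $T$, marked by superscripts $x$ and $y$, and two $\rho$-contractions $f,g$ of $H_1$, where $0<\rho<1$.

*Algorithm 1.* Starting from $x_1,y_1\in H_1$, put
$$\begin{aligned}x_{n+1}&=\delta_nx_n+\sigma_nU^xx_n+\eta_n\big(\alpha_nf(y_n)+(1-\alpha_n)G^xx_n\big),\\ y_{n+1}&=\delta_ny_n+\sigma_nU^yy_n+\eta_n\big(\alpha_ng(x_n)+(1-\alpha_n)G^yy_n\big).\end{aligned}$$
The weights are *admissible* if $\delta_n,\sigma_n,\eta_n$ have sum $1$ and a common positive lower bound, $\alpha_n\in(0,1)$, $\alpha_n\to0$, and $\sum\alpha_n=\infty$.

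**Theorem 1** (see [3]). *For admissible weights, $(x_n,y_n)$ converges strongly to the unique solution of*
$$\tilde x=P_{\mathcal F^x}f(\tilde y),\qquad \tilde y=P_{\mathcal F^y}g(\tilde x).\tag{1}$$

In [3], $\mu$ is a sequence required to be both summable and bounded away from zero, which is impossible. We take $\mu$ constant and include a short proof. Our examples have $B_i=0$, so they do not depend on this choice.

Some limits to improving such theorems are known. Neumann [4] characterized the fixed point sets of computable nonexpansive mappings. His results show that, even on an interval, Halpern's iteration can have a noncomputable limit. These limits are limits of monotone computable sequences. Kohlenbach and Pinto [5] obtained rates of metastability for viscosity methods. Dimension-free estimates for the squared increments of nested Galerkin solutions were proved by Feischl [6], Gantumur [7], and Feischl and Niederkofler [8]. Real numbers have also been classified by the length of their computable approximations [9] and by the number of jumps in them [10].

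Question: how irregular can Algorithm 1 be in a fixed finite dimension, and which limits does it have when the data are computable?

Our main contribution is a finite-dimensional construction that reproduces every sequence of finite $p$-variation (Theorem 2). It leads to an exact description of the limit coordinates (Theorem 3). To our knowledge, neither result has appeared before, even for viscosity methods with one sequence. We then treat split minimization and split feasibility problems and give examples in low dimension.

The closest geometric antecedent is the work of Antonelli and Young [11] on vertical curves of Hausdorff dimension greater than two in the first Heisenberg group. Our inequality (9) is a cone condition of that kind, but we need arbitrarily large exponents. We reuse coordinates at distant scales as in Assouad's embedding [12], correct an area term as in rough path theory [13], and sample frequencies as in random Fourier features [14].

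## 2. Preliminaries

We denote the first coordinate of $x$ by $x^1$. On $H=H_1\times H_1$, the mappings $U$ and $G$ act componentwise, and $\Phi(x,y)=(f(y),g(x))$ is a $\rho$-contraction. Thus (1) reads $\tilde z=P_{\mathcal F^x\times\mathcal F^y}\Phi\tilde z$.

**Definition 1.** For $p\ge1$, the *$p$-variation* of a sequence is
$$V_p(z)=\sup_{n_1<n_2<\cdots}\ \sum_k\|z_{n_{k+1}}-z_{n_k}\|^p.$$
The sequence has $\ell$ *$\varepsilon$-jumps* if there are $m_1<n_1\le m_2<\dots\le m_\ell<n_\ell$ with $\|z_{n_k}-z_{m_k}\|\ge\varepsilon$ for every $k$.

If a bounded sequence has only $O(\varepsilon^{-r})$ $\varepsilon$-jumps, then grouping increments by dyadic size gives $V_p<\infty$ for all $p>r$.

**Definition 2.** Let each of $H_1,H_2$ be a Euclidean space or $\ell_2$, with points approximated by finitely supported rational vectors.

1. A sequence is *computable* if one algorithm approximates every term to any requested accuracy. A mapping is *computable* if an algorithm approximates its value to any requested accuracy from approximations of its argument.
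2. A problem is *computable* if $f,g,P_C,T,T^*$, the $A_i$, the $B_i$, the resolvents and the scalar constants are computable.
3. A problem *reaches* the real number $\tilde x^1$.
4. $\mathcal V_p$ is the set of limits of computable real sequences of finite $p$-variation.

Rational sequences suffice in item 4, since we may change the $n$th term by $2^{-n}$. The classes $\mathcal V_p$ increase with $p$, and $\mathcal V_1$ is the class of weakly computable numbers of [9].

**Lemma 1** (see [15]). *Let $s_n\ge0$ satisfy $s_{n+1}\le(1-a_n)s_n+a_nb_n$, where $a_n\in(0,1)$ and $\sum a_n=\infty$. If $\limsup b_{n_k}\le0$ along every subsequence with $\liminf(s_{n_k+1}-s_{n_k})\ge0$, then $s_n\to0$.*

*Proof of Theorem 1.* Put $z_n=(x_n,y_n)$, $s_n=\|z_n-\tilde z\|^2$ and $a_n=(1-\rho)\eta_n\alpha_n$. Then
$$z_{n+1}-\tilde z=v_n+\eta_n\alpha_n(\Phi\tilde z-\tilde z),\qquad \|v_n\|\le(1-a_n)\|z_n-\tilde z\|.$$
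Hence $\{z_n\}$ is bounded and
$$s_{n+1}\le(1-a_n)s_n+2\eta_n\alpha_n\langle\Phi\tilde z-\tilde z,z_{n+1}-\tilde z\rangle .$$
We also have
$$s_{n+1}\le s_n-\delta_n\sigma_n\|z_n-Uz_n\|^2-\delta_n\eta_n\|z_n-Gz_n\|^2+O(\alpha_n).$$
Along a subsequence as in Lemma 1, both residuals and $z_{n+1}-z_n$ therefore tend to zero. By demiclosedness, its weak cluster points lie in $\mathcal F^x\times\mathcal F^y$. The inner product above thus has nonpositive upper limit, and Lemma 1 applies. $\square$

**Lemma 2** (see [16]). *Let $W$ be a nonexpansive self-mapping of a Hilbert space with a fixed point, and let $\Phi$ be a contraction. As $t\downarrow0$, the solution of $z=t\Phi z+(1-t)Wz$ converges strongly to the fixed point of $P_{\operatorname{Fix}W}\Phi$.*

Part (1) of the next lemma is an auxiliary estimate of the type studied in [6–8]. We prove it by a multiplier argument in the spirit of [17].

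**Lemma 3.** *Let $\Phi$ be a $\rho$-contraction of a Hilbert space $H$, let $F=I-\Phi$, and let $\{z_n\}$ be bounded with*
$$\langle Fz_i,z_j-z_i\rangle\ge0\qquad(i<j).\tag{2}$$
*Then $V_p(z)<\infty$ if (1) $p>\pi/\arccos\rho$, or if (2) $p>2\dim H$.*

*Proof.* (1) Fix $a\in(0,1)$ with $\cos(\pi a/2)>\rho$. For $\zeta=e^{i\theta}$,
$$(1-\zeta)^a=\sum_{k\ge1}c_k(1-\zeta^k),\qquad |1-\zeta|^a=\sum_{k\ge1}d_k|1-\zeta^k|^2,$$
where $0<c_k=O(k^{-1-a})$ and $d_k\ge0$. The first identity is the binomial series. For the second, expand $(1-\cos\theta)^{a/2}$ in the same way and note that $\cos^k\theta$ is a convex combination of the functions $\cos l\theta$.

Take a finite subsequence $v_0,\dots,v_{M-1}$ of $\{z_n\}$, extend it periodically, and put
$$S=\sum_{j=0}^{M-1}\sum_{k\ge1}c_k\langle Fv_j,v_j-v_{j+k}\rangle.$$
By (2), the terms with $j+k<M$ are nonpositive. For each $k$ there are $\min\{k,M\}$ other terms, so $S\le O(M^{1-a})$, uniformly in the subsequence.

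Let $\widehat v$ be the unitary discrete Fourier transform in the complexification of $H$, and put
$$E(v)=\sum_{\zeta^M=1}|1-\zeta|^a\|\widehat v(\zeta)\|^2=\sum_kd_k\sum_j\|v_j-v_{j+k}\|^2.$$
The last expression gives $E(\Phi v)\le\rho^2E(v)$. Since $\operatorname{Re}(1-\zeta)^a\ge\cos(\pi a/2)|1-\zeta|^a$, Parseval's identity and the Cauchy–Schwarz inequality give
$$S\ge\cos(\pi a/2)E(v)-\sqrt{E(\Phi v)E(v)}\ge(\cos(\pi a/2)-\rho)E(v).$$
Thus $\sum_j\|v_{j+1}-v_j\|^2\le4E(v)=O(M^{1-a})$. Applying this to the endpoints of $\ell$ $\varepsilon$-jumps gives $\ell=O(\varepsilon^{-2/a})$. We can choose $a$ with $2/a<p$.

(2) For $i\le k\le j$, two applications of (2) give
$$(1-\rho)\|z_k-z_i\|^2\le\langle Fz_k,z_k-z_i\rangle\le\langle Fz_k,z_j-z_i\rangle=O(\|z_j-z_i\|).$$
The starting points of the $\varepsilon$-jumps are therefore pairwise separated by a fixed multiple of $\varepsilon^2$. Comparing volumes gives $\ell=O(\varepsilon^{-2\dim H})$. $\square$

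Next, let $p>2$ be rational, let $a=2/p$, and let $b$ be an integer with $b^{1/p}\ge25$. For $t\in\mathbb R$ and $u\ge0$, define
$$w(t)=\sum_{j\ge0}b^{-j/p}e^{ib^jt},\qquad \psi(u)=\sum_{j\in\mathbb Z}b^{-aj}(e^{ib^ju}-1),\qquad \chi(u)=\sum_{j\in\mathbb Z}b^{-aj}\min\{2,b^ju\},$$
and write $w=X+iY$. For $s\le t$ we put $u=t-s$ and $\Delta w=w(t)-w(s)$, and likewise for other functions. Splitting the sums at $b^ju=1$ gives
$$|\Delta w|\le4u^{1/p},\qquad \chi(u)\le\Big(\frac1{1-b^{a-1}}+\frac2{1-b^{-a}}\Big)u^a.\tag{3}$$
Moreover, $\psi(bu)=b^a\psi(u)$ and $|\psi(u)-\psi(u')|\le\chi(|u-u'|)$.

**Lemma 4.** *There is a computable $1/p$-Hölder function $v:\mathbb R\to\mathbb C$ such that, with $c_0=1/(b^{1-a}-1)$,*
$$\big|\overline{w(s)}\,\Delta w-\Delta v-\psi(u)\big|\le\frac{2\chi(u)}{b^{1/p}-1}+c_0u\qquad(s\le t).\tag{4}$$

*Proof.* Let $w_j$ be the $j$th term of $w$, and put $v=\sum_k w_k\sum_{j<k}\overline{w_j}$. The $k$th summand has size $O(b^{-k/p})$ and derivative $O(b^{k(1-1/p)})$. Hence $v$ is computable and $1/p$-Hölder.

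The diagonal terms $\overline{w_j(s)}\Delta w_j$ are the terms of $\psi(u)$ with $j\ge0$. The remaining terms of $\psi(u)$ have total modulus at most $c_0u$. For $j<k$,
$$\overline{w_j(s)}\Delta w_k+\overline{w_k(s)}\Delta w_j-\Delta(\overline{w_j}w_k)=\overline{w_k(s)}\Delta w_j-w_k(t)\overline{\Delta w_j}.$$
The right side has modulus at most $2b^{-(j+k)/p}\min\{2,b^ju\}$. Summing over $j<k$ proves (4). $\square$

The following diagonal argument is modeled on hierarchy theorems such as those in [10].

**Lemma 5.** *If $1\le r<p$, there is a bounded nondecreasing computable sequence $\{t_m\}$ with $X(\lim t_m)\in\mathcal V_p\setminus\mathcal V_r$.*

*Proof.* By increasing $t$ by at most $2\pi b^{-k}$, we can change the $k$th term of $X$ by at least $b^{-k/p}$. The other terms change by at most $(2\pi+2)b^{-k/p}/24$ in total. Given a rational $t$, we can therefore find by search a rational $t'$ with
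$$t\le t'\le t+7b^{-k},\qquad |X(t')-X(t)|>\tfrac12b^{-k/p}.\tag{5}$$

Fix a rational $\theta\in(r/p,1)$. For $e\ge1$ put $k_e=D^e$, $N_e=b^{\theta k_e}$ and $\varepsilon_e=b^{-k_e/p}/12$. Here $D$ is a multiple of the denominator of $\theta$, so large that for every $e$,
$$N_e\ge2\Big(1+\sum_{i<e}N_i\Big),\qquad 4\Big(\sum_{i>e}7N_ib^{-k_i}\Big)^{1/p}\le\varepsilon_e.\tag{6}$$

List all programs that print rational numbers, repeating each infinitely often, and start with $t_1=0$. At stage $m$, compute a rational $X_m$ within $\varepsilon_m$ of $X(t_m)$. Let $o_e(m)$ be the last number printed by program $e$ in $m$ steps, if there is one. Call $e\le m$ eligible if it has acted fewer than $N_e$ times and $|o_e(m)-X_m|<\varepsilon_e$. The least eligible $e$ acts by choosing $t_{m+1}$ from (5) with $t=t_m$ and $k=k_e$. If no index is eligible, put $t_{m+1}=t_m$.

By (6), $\{t_m\}$ is bounded. By (3), $\{X(t_m)\}$ has finite $p$-variation.

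Suppose that program $e$ prints a sequence converging to $X(\lim t_m)$. Smaller indices act only finitely often, so $e$ acts $N_e$ times. By (6), at least $N_e/2$ pairs of consecutive actions of $e$ have no action of a smaller index between them. For such a pair of stages $m<m'$, (3), (5) and (6) give $|X(t_{m'})-X(t_m)|>5\varepsilon_e$. Hence $|o_e(m')-o_e(m)|>\varepsilon_e$.

The printed sequence thus has $r$-variation at least $N_e\varepsilon_e^r/2$. This bound tends to infinity with $e$, and the same program has arbitrarily large indices. $\square$

**Lemma 6.** *Let $p\ge2$, let $\{t_j\}$ be bounded and nondecreasing, and let $|e_j-e_i|\le c(t_j-t_i)^{1/p}$ for $i<j$. For a large integer $R$, the sequence $h_j=\sqrt{R+2e_j}$ converges and satisfies*
$$h_i(h_j-h_i)\ge e_j-e_i-\tfrac12(t_j-t_i)^{2/p}\qquad(i<j).$$

*Proof.* The sequence $\{e_j\}$ converges. Choose $R$ so that $h_j\ge c$ for all $j$. Then $|h_j-h_i|\le(t_j-t_i)^{1/p}$, while $h_i(h_j-h_i)=e_j-e_i-\frac12(h_j-h_i)^2$. $\square$

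The last lemma turns sequences into problems. It encodes an intersection of half-spaces by a weighted sum, a device also used in [4].

**Lemma 7.** *Let $f,g$ be contractions of $\mathbb R^d$, and let $\{\hat x_j\},\{\hat y_j\}$ be convergent sequences with*
$$\langle\hat x_i-f(\hat y_i),\hat x_j-\hat x_i\rangle\ge0,\qquad\langle\hat y_i-g(\hat x_i),\hat y_j-\hat y_i\rangle\ge0\qquad(i<j).\tag{7}$$

1. *Given admissible weights, starting points and numbers $\varepsilon_j>0$, there are a problem in $\mathbb R^d$ with couplings $f,g$ and indices $n_1<n_2<\cdots$ such that $\|x_{n_j}-\hat x_j\|<\varepsilon_j$.*
2. *If $f,g$ and both sequences are computable, some computable problem in $\mathbb R^d$ with these couplings has $\tilde x=\lim\hat x_j$.*

*Proof.* Put $r_j=\hat x_j-f(\hat y_j)$ and
$$\varphi^x(x)=\frac12\sum_{j\ge1}c_j\max\{0,\langle r_j,\hat x_j-x\rangle\}^2,\qquad 0\le c_j\le2^{-j}/R.$$
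Define $\varphi^y$ in the same way, with the same $c_j$. For a large integer $R$, these convex functions have $1$-Lipschitz gradients. The gradients are then $1$-inverse strongly monotone by the Baillon–Haddad theorem.

Take $H_2=C=\mathbb R^d$, $T=I$, $A_1^x=\nabla\varphi^x$ and $A_1^y=\nabla\varphi^y$. Let $A_2$ and all $M_i,B_i$ be zero, and let $\lambda_1=\lambda_2=\mu=1$ and $\gamma=1/2$. Then
$$\mathcal F^x=\{x:\ \langle r_j,x-\hat x_j\rangle\ge0\text{ whenever }c_j>0\},$$
and similarly for $\mathcal F^y$.

Suppose that $c_j>0$ exactly for $j\le m$. Then $\hat x_m\in\mathcal F^x$ by (7), and the $m$th inequality shows that $\hat x_m=P_{\mathcal F^x}f(\hat y_m)$. The same holds for $y$, so $(\hat x_m,\hat y_m)$ solves (1).

If all $c_j$ are positive, then $\lim\hat x_j\in\mathcal F^x$ and $\lim\hat y_j\in\mathcal F^y$ by (7). Letting $j\to\infty$ in the defining inequalities shows that this pair solves (1). The choice $c_j=2^{-j}/R$ proves part 2, because the gradient series converge geometrically on bounded sets.

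For part 1, suppose that $c_1,\dots,c_m>0$ have been chosen. When all later coefficients vanish, Theorem 1 gives $n_m>n_{m-1}$ with $\|x_{n_m}-\hat x_m\|<\varepsilon_m$. Each iterate depends continuously on the coefficients. So there is $\theta_m>0$ such that this inequality persists whenever $c_j\le\min\{\theta_m,2^{-j}/R\}$ for all $j>m$. Choose $0<c_{m+1}\le\min\{\theta_1,\dots,\theta_m,2^{-m-1}/R\}$ and continue. $\square$

## 3. Main Results

We first construct the finite-dimensional example and then use it to describe the limits.

**Theorem 2.** *Let $p>2$ be rational and let $\cos(\pi/p)<\rho<1$. There exist $d$ and a computable linear $\rho$-contraction $f$ of $\mathbb R^d$ such that the following hold, with $g=f$, for every real sequence $\{q_j\}$ of finite $p$-variation.*

1. *Given admissible weights, starting points and numbers $\varepsilon_j>0$, there are a problem in $\mathbb R^d$ and indices $n_1<n_2<\cdots$ with $|x^1_{n_j}-q_j|<\varepsilon_j$ for all $j$.*
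2. *If $\{q_j\}$ is computable, then a computable problem in $\mathbb R^d$ reaches $\lim q_j$.*

*If $p\ge3$ is an integer and $\rho\ge\cos(\pi/(2p))$, every $d\ge K(p\log p)^3$ works, where $K$ is an absolute constant.*

*Proof.* The proof has five steps.

*Step 1. We choose the contraction.* Let $\phi\in(0,\pi/p)$ be a rational multiple of $\pi$ with $\cos\phi\le\rho$. Put
$$a=\frac2p,\qquad \kappa=1-e^{-i\phi}\cos\phi=e^{i(\pi/2-\phi)}\sin\phi,\qquad\nu=\frac13\Big(1-\frac{p\phi}{\pi}\Big).$$
Choose an integer $b$ such that, with $L=\log b$,
$$b^{1/p}\ge25,\qquad b^{1-a}\ge2,\qquad12L\le\nu(b^{1/p}-1).$$
By (3), $\chi(u)\le6u^a$. Let $m=\lceil4000L^3/\nu^2\rceil$ and $d=2m+2$. On $\mathbb R^d=\mathbb R\times\mathbb C^m\times\mathbb R$, define
$$f(q,\xi,h)=(0,(1-\kappa)\xi,0).$$
Its norm is $\cos\phi\le\rho$.

*Step 2. We choose finitely many frequencies.* Put $\Lambda=-a^{-1}\Gamma(1-a)e^{-i\pi/p}$. We claim that there are positive rationals $\omega_1,\dots,\omega_m$ such that
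$$\Big|\frac Lm\sum_{l=1}^m\omega_l^{-a}\psi(\omega_lu)-\Lambda u^a\Big|\le\nu u^a\qquad(u\ge0).\tag{8}$$

First take the $\log\omega_l$ independent and uniform on $[0,L]$, and set $Z_l(u)=L\omega_l^{-a}\psi(\omega_lu)$. Substituting $r=b^j\omega_l$ in the $j$th term gives
$$\mathbb EZ_l(u)=\int_0^\infty(e^{iru}-1)r^{-1-a}\,dr=\Gamma(-a)(-iu)^a=\Lambda u^a.$$
Also $Z_l(0)=0$ and $|Z_l(u)-Z_l(u')|\le6L|u-u'|^a$.

Let $D(u)$ be the difference inside the modulus in (8). The real and imaginary parts of $u^{-a}Z_l(u)$ lie in $[-6L,6L]$. Applying Hoeffding's inequality to each part, with deviation $\nu/4$, gives
$$\mathbb P\big(|D(u)|\ge\nu u^a/2\big)\le4\exp\Big(-\frac{m\nu^2}{1152L^2}\Big)\le4b^{-3}.$$
There are at most $b^2$ multiples of $1/b$ in $[1,b]$. For some choice of frequencies, therefore, $|D(u')|<\nu (u')^a/2$ at all these points $u'$. The finitely many strict inequalities survive a small perturbation that makes the frequencies rational.

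For $u\in[1,b]$, choose such a point with $0\le u-u'\le1/b$. Then
$$|D(u)-D(u')|\le12Lb^{-a}\le\nu/25,$$
so (8) holds on $[1,b]$. Since $D(bu)=b^aD(u)$, it holds for all $u$.

*Step 3. We construct a curve.* We show that there are computable functions $\xi:\mathbb R\to\mathbb C^m$ and $\tau:\mathbb R\to\mathbb R$, both $1/p$-Hölder on bounded intervals, such that
$$\langle\kappa\xi(s),\xi(t)-\xi(s)\rangle+\tau(t)-\tau(s)\ge(t-s)^{2/p}\qquad(s\le t).\tag{9}$$
Here $\langle\cdot,\cdot\rangle$ is the real inner product.

With $v$ from Lemma 4, set
$$\xi_l(t)=\sqrt{L/m}\ \omega_l^{-1/p}w(\omega_lt),\qquad v_*(t)=\frac Lm\sum_l\omega_l^{-a}v(\omega_lt).$$
Apply (4) at $\omega_ls$ and $\omega_lt$, multiply by $L\omega_l^{-a}/m$, and add. The errors involving $\chi$ total at most $12Lu^a/(b^{1/p}-1)\le\nu u^a$. With (8), this gives an integer $c_1$ such that
$$\Big|\sum_l\overline{\xi_l(s)}\,\Delta\xi_l-\Delta v_*-\Lambda u^a\Big|\le2\nu u^a+c_1u.$$
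Since $\Gamma(1-a)\ge1$ and $\sin x\ge2x/\pi$ on $[0,\pi/2]$,
$$\operatorname{Re}(\bar\kappa\Lambda)=|\kappa|\frac{\Gamma(1-a)}a\sin\Big(\frac\pi p-\phi\Big)\ge3\nu|\kappa|.$$
Put $\tau(t)=|\kappa|c_1t-\operatorname{Re}(\bar\kappa v_*(t))$. Then the left side of (9) is at least $\nu|\kappa|u^a$. Dividing $\xi$ by $\sqrt{\nu|\kappa|}$ and $\tau$ by $\nu|\kappa|$ proves (9).

*Step 4. We attach the given sequence to the curve.* Let $t_j$ be the $p$-variation of $q_1,\dots,q_j$. This sequence is bounded, and
$$|q_j-q_i|^p\le t_j-t_i\qquad(i<j).$$
Thus Lemma 6 applies to $e_j=\tau(t_j)-q_j^2/2$. With the resulting $h_j$, define the convergent sequence
$$\hat x_j=\hat y_j=(q_j,\xi(t_j),h_j).$$
Fix $i<j$, put $u=t_j-t_i$, and let $\Delta$ denote the change from $i$ to $j$. Then
$$\begin{aligned}\langle\hat x_i-f(\hat x_i),\hat x_j-\hat x_i\rangle&=q_i\Delta q+\langle\kappa\xi(t_i),\Delta\xi\rangle+h_i\Delta h\\&\ge\big(\tfrac12\Delta(q^2)-\tfrac12u^a\big)+\big(u^a-\Delta\tau\big)+\big(\Delta e-\tfrac12u^a\big)=0.\end{aligned}$$
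This is (7). If $\{q_j\}$ is computable, so is $\{t_j\}$, because each $t_j$ is a finite maximum. Then $\{\hat x_j\}$ is computable too. Lemma 7 gives both assertions.

*Step 5. We estimate the dimension.* Under the last hypothesis of the theorem, take $\phi=\pi/(2p)$, so that $\nu=1/6$. The integer $b=p^{8p}$ satisfies the conditions of Step 1. Hence $L=8p\log p$ and $d=O((p\log p)^3)$. Larger dimensions are obtained by appending zero coordinates. $\square$

**Corollary 1.** *There is an absolute constant $c>0$ with the following property. For every large $d$, all admissible weights and all starting points, some problem in $\mathbb R^d$ with linear couplings has an orbit of infinite $r$-variation, where $r=c\,d^{1/3}/\log d$.*

*Proof.* Put $p=\lceil r\rceil+1$. If $c$ is small and $d$ is large, then $K(p\log p)^3\le d$. The sequence $q_j=(-1)^jj^{-1/r}$ has finite $p$-variation and infinite $r$-variation. Apply Theorem 2 with $\varepsilon_j=2^{-j}$. $\square$

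**Theorem 3.** *For a real number $q$, the following are equivalent.*

1. *Some computable problem, in a Euclidean space or in $\ell_2$, reaches $q$.*
2. *Some computable finite-dimensional problem with linear couplings $f=g$ reaches $q$.*
3. *$q\in\mathcal V_p$ for some $p<\infty$.*

*For an integer $p\ge3$, let $d(p)$ be the least dimension in which computable problems reach every member of $\mathcal V_p$. Then*
$$p/4\le d(p)\le\lceil K(p\log p)^3\rceil.$$
*If $p>2$ is rational and $\rho<\cos(\pi/p)$, some member of $\mathcal V_p$ is reached by no computable problem with $\rho$-contractions.*

*Proof.* Theorem 2 shows that 3 implies 2 and gives the upper bound for $d(p)$. Clearly 2 implies 1.

Assume 1, and put $W=(U+G)/2$ and $F=I-\Phi$. By strict convexity of the norm, $\operatorname{Fix}W=\mathcal F^x\times\mathcal F^y$. Define $z_n$ by
$$z_n=\frac1{n+1}\Phi z_n+\frac n{n+1}Wz_n.\tag{10}$$
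The error estimate in Banach's contraction principle makes $\{z_n\}$ computable. By Lemma 2, $z_n\to(\tilde x,\tilde y)$.

Now $(I-W)z_n=-Fz_n/n$. Since $I-W$ and $F$ are monotone, for $i<j$ we obtain
$$\Big(\frac1i-\frac1j\Big)\langle Fz_i,z_j-z_i\rangle\ge\frac1j\langle Fz_j-Fz_i,z_j-z_i\rangle\ge0.\tag{11}$$
Lemma 3 shows that $q\in\mathcal V_r$ for all $r>\pi/\arccos\rho$, which proves 3. If $H_1=\mathbb R^d$, it also shows that $q\in\mathcal V_r$ for all $r>4d$.

Consequently, if $4d<p$ or $\rho<\cos(\pi/p)$, all numbers reached lie in one class $\mathcal V_r$ with $r<p$. By Lemma 5, this class does not contain $\mathcal V_p$. $\square$

## 4. Applications

The description in Theorem 3 remains valid for both special cases considered in [3].

**4.1. Split Convex Minimization Problems.** Here each $A_i$ is the gradient of a smooth convex function and each $M_i$ is a convex subdifferential. The problems built in Lemma 7 have this form. Therefore Theorems 2 and 3 and Corollary 1 hold within this class.

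**4.2. The Split Feasibility Problem.** Here $A_i=0$, and $M_1,M_2$ are the normal cones of $C$ and of a closed convex set $Q\subseteq H_2$. Thus $\Omega=C\cap T^{-1}Q$, and the resolvents are $P_C$ and $P_Q$.

**Theorem 4.** *The numbers reached by computable finite-dimensional split feasibility problems are exactly the members of $\bigcup_p\mathcal V_p$. One may take $H_2=\mathbb R$, $Q=\{0\}$, $B_i=0$ and linear couplings $f=g$.*

*Proof.* One inclusion follows from Theorem 3. For the other, take the computable problem from Theorem 2, in which $\varphi^x=\varphi^y=\varphi$. In $\mathbb R^d\times\mathbb R$, put
$$C=\{(x,s):s\ge\varphi(x)\},\qquad T(x,s)=s,$$
and use the coupling $(x,s)\mapsto(f(x),0)$. The solution set is $\{\varphi=0\}\times\{0\}$, so the same number is reached.

It remains to compute $P_C(x_0,s_0)$. This point is $(x,\max\{s_0,\varphi(x)\})$, where $x$ minimizes
$$\|x-x_0\|^2+\max\{0,\varphi(x)-s_0\}^2.$$
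This function is $2$-strongly convex and has a computable gradient. Searching for a rational point with small gradient therefore computes $x$ to any accuracy. $\square$

## 5. Examples

The numerical example in [3] uses $f(y)=y/7$ and $g(x)=x/9$ in the plane. We show that the class of limits depends on the signs of these couplings.

*Example 1.* Computable problems with $f(y)=y/7$ and $g(x)=x/9$ reach exactly $\mathcal V_2$, and the plane suffices. The same holds for constant couplings, which give Halpern-type iterations.

*Proof.* Give $H_1\times H_1$ the inner product $[z,z']=7\langle x,x'\rangle+9\langle y,y'\rangle$. The mapping $I-W$ is still monotone, and the form
$$\beta(z,z')=[Fz,z']=7\langle x,x'\rangle+9\langle y,y'\rangle-\langle y,x'\rangle-\langle x,y'\rangle$$
is symmetric and coercive. For the sequence (10), the argument for (11) gives $\beta(z_i,z_j-z_i)\ge0$ when $i<j$. Hence
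$$\beta(z_j-z_i,z_j-z_i)\le\beta(z_j,z_j)-\beta(z_i,z_i),$$
and telescoping gives $V_2(z)<\infty$. If $\Phi\equiv z_0$ is constant, use $\|z-z_0\|^2$ in the same way.

Conversely, let $\{q_j\}$ be computable with finite $2$-variation, and define $t_j$ as in Step 4 with $p=2$. Apply Lemma 6 to $e_j=t_j-q_j^2/2$. Then $\hat x_j=(q_j,h_j)$ and $\hat y_j=0$ satisfy (7) whenever $f(0)=0$, so Lemma 7 applies. $\square$

*Example 2.* In each of the following settings, some computable problem reaches a number outside $\mathcal V_2$:

1. $H_1=\mathbb R^3$, with $f(y)=y/7$ and $g(x)=-x/9$;
2. $H_1=\mathbb R^2$, with $f(y)=(y^1/7,0)$ and $g(x)=(-x^1/9,0)$.

By Example 1, no computable problem with constant couplings reaches this number, even in $\ell_2$.

*Proof.* Take $b=25^3$ and a rational $p\in(2,3]$. For $s<t$ put
$$\mathcal A=\operatorname{Im}\big(\overline{w(s)}\Delta w\big)=X(s)\Delta Y-Y(s)\Delta X,\qquad S=\sum_{j\in\mathbb Z:\ b^ju\le1}b^{(1-a)j}u\ge\frac{u^a}{b^{1-a}-1}.$$
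Use (4), split the sums at $b^ju=1$, and note that $\sin x\ge5x/6$ on $[0,1]$. This gives
$$\mathcal A-\Delta\operatorname{Im}v+c_0u\ge\operatorname{Im}\psi(u)-\frac{\chi(u)}{12}\ge\frac34S-2u^a.$$
Fix $p$ so close to $2$ that the right side is at least $306u^a$ for all $u>0$. Direct expansion gives
$$\begin{aligned}\big(X(s)-\tfrac17Y(s)\big)\Delta X&\ge\tfrac1{14}\mathcal A+\Delta\big(\tfrac12X^2-\tfrac1{14}XY\big)-|\Delta w|^2,\\ \big(Y(s)+\tfrac19X(s)\big)\Delta Y&\ge\tfrac1{18}\mathcal A+\Delta\big(\tfrac12Y^2+\tfrac1{18}XY\big)-|\Delta w|^2.\end{aligned}$$
Since $|\Delta w|^2\le16u^a$, the right sides are at least $u^a-\Delta\tau^x$ and $u^a-\Delta\tau^y$, respectively. Here $\tau^x,\tau^y$ are computable functions that are $1/p$-Hölder on bounded intervals.

Take $\{t_j\}$ from Lemma 5 with $r=2$. Lemma 6, applied to $\tau^x(t_j)$ and to $\tau^y(t_j)$, gives sequences $h_j^x$ and $h_j^y$. In the first setting put
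$$\hat x_j=(X(t_j),h^x_j,0),\qquad\hat y_j=(Y(t_j),0,h^y_j).$$
In the second setting delete the zero coordinates. In both cases (7) holds, so by Lemma 7 a computable problem reaches $X(\lim t_j)\notin\mathcal V_2$. $\square$

*Example 3.* Computable problems on the line reach only members of $\mathcal V_1$. Hence the dimension two in Example 2 is the smallest possible.

*Proof.* The mapping $S=\frac12I+\frac14(U^x+G^x)$ is nondecreasing and nonexpansive, with fixed point set $\mathcal F^x$. Take an integer $R>|\tilde x|$. The sequences $S^n(-R)$ and $S^n(R)$ are computable and monotone. They converge to the endpoints of a subinterval of $\mathcal F^x$ containing $\tilde x$. The same construction works for $y$, and replacing $\mathcal F^x,\mathcal F^y$ by these subintervals does not change the solution of (1).

For two compact intervals, the solution of (1) is a computable function of the four endpoints, and it is $1/(1-\rho)$-Lipschitz in the maximum norm. Substituting the four monotone sequences gives a computable approximation of $\tilde x$ with finite $1$-variation. $\square$

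## 6. Conclusion

1. In $\mathbb R^d$ with $d$ large, the convergence in Theorem 1 cannot be improved to finite $r$-variation for $r=c\,d^{1/3}/\log d$, whichever admissible weights are used. The contraction constant in this example depends on $d$.
2. For computable data, the numbers reached are exactly those in $\bigcup_p\mathcal V_p$. Each occurs in finite dimension, but reaching all of them requires unbounded dimension and contraction constants tending to one.
3. We have not determined the order of $d(p)$ between $p$ and $(p\log p)^3$, nor whether Theorem 2 holds at $\rho=\cos(\pi/p)$.

## References

[1] A. Moudafi, "Split monotone variational inclusions," *Journal of Optimization Theory and Applications*, vol. 150, pp. 275–283, 2011.

[2] Z. Yao, S. M. Kang, and H.-J. Li, "An intermixed algorithm for strict pseudo-contractions in Hilbert spaces," *Fixed Point Theory and Applications*, vol. 2015, Article ID 206, 2015.

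[3] W. Sriprad and S. Srisawat, "An iterative method for solving split monotone variational inclusion problems and finite family of variational inequality problems in Hilbert spaces," *International Journal of Mathematics and Mathematical Sciences*, vol. 2021, 2021.

[4] E. Neumann, "Computational problems in metric fixed point theory and their Weihrauch degrees," *Logical Methods in Computer Science*, vol. 11, no. 4:20, 2015.

[5] U. Kohlenbach and P. Pinto, "Quantitative translations for viscosity approximation methods in hyperbolic spaces," arXiv:2102.03981, 2021.

[6] M. Feischl, "Inf-sup stability implies quasi-orthogonality," arXiv:2008.12198, 2022.

[7] T. Gantumur, "Projection geometry and relaxed quasi-orthogonality for inf-sup stable Galerkin methods," arXiv:2609.16265, 2026.

[8] M. Feischl and D. Niederkofler, "Quasi-orthogonality is a geometric property," arXiv:2611.25919, 2026.

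[9] K. Ambos-Spies, K. Weihrauch, and X. Zheng, "Weakly computable real numbers," *Journal of Complexity*, vol. 16, pp. 676–690, 2000.

[10] X. Zheng, D. Lu, and K. Bao, "Divergence bounded computable real numbers," *Theoretical Computer Science*, vol. 351, pp. 27–38, 2006.

[11] G. Antonelli and R. Young, "Vertical curves and vertical fibers in the Heisenberg group," arXiv preprint, 2024.

[12] P. Assouad, "Plongements lipschitziens dans $\mathbb R^n$," *Bulletin de la Société Mathématique de France*, vol. 111, pp. 429–448, 1983.

[13] T. Lyons and N. Victoir, "An extension theorem to rough paths," *Annales de l'Institut Henri Poincaré C*, vol. 24, pp. 835–847, 2007.

[14] A. Rahimi and B. Recht, "Random features for large-scale kernel machines," *Advances in Neural Information Processing Systems*, vol. 20, 2007.

[15] S. Saejung and P. Yotkaew, "Approximation of zeros of inverse strongly monotone operators in Banach spaces," *Nonlinear Analysis*, vol. 75, pp. 742–750, 2012.

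[16] H.-K. Xu, "Viscosity approximation methods for nonexpansive mappings," *Journal of Mathematical Analysis and Applications*, vol. 298, pp. 279–291, 2004.

[17] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM Journal on Control*, vol. 6, pp. 89–108, 1968.
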